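\documentclass[reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb,enumerate}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Non-real zeros of sums of real-rooted random polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
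Let $p$ and $q$ be monic polynomials of degree $n$ whose $2n$ roots are sampled independently from one probability measure $\mu$ on the real line. We determine how many zeros of $p+q$ fail to be real. Suppose $\mu$ has a density in $L^s$ for some $s>1$ and a finite moment of some positive order. Then the number of non-real zeros, divided by $\sqrt{2n}\log n$, converges in distribution to the local time at zero of a Gaussian process. The limit is not constant, and it has a Rayleigh distribution when $\mu$ is the Cauchy law. We also find the asymptotics of the mean and the limiting location of the non-real zeros. The limit theorems extend to any fixed number of summands, and to measures with a H\"older continuous distribution function, polynomially decaying tails, and an almost everywhere defined local dimension.
\end{abstract}

\maketitle

\section{Introduction}

The sum of two monic real-rooted polynomials need not be real-rooted. The classical sufficient condition is that their roots interlace (see \cite{Fisk}), but two independent samples of size $n$ from a continuous distribution interlace only with probability $2/\binom{2n}{n}$. We study what happens for a typical pair.

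\begin{question} \label{q:main}
If the roots of $p$ and $q$ are independent samples from the same distribution on the real line, how many zeros of $p+q$ are not real?
\end{question}

Sums of polynomials with independent roots were studied by O'Rourke and Reddy \cite{OR}. For compactly supported root distributions $\mu$ and $\nu$, with $\mu$ not supported on a circle, they proved that the empirical distribution of the zeros of $p+q$ converges in probability to $\frac{1}{2\pi}\Delta\max\{U_\mu,U_\nu\}$, where $U_\mu,U_\nu$ are the logarithmic potentials. In the setting of Question \ref{q:main} the two potentials are tied everywhere, and the limit is $\mu$. This places most zeros near the real line, but it does not say whether any of them are real. We show that the number of non-real zeros is on the scale $\sqrt n\log n$, and that it is governed by the Gaussian fluctuations which break the tie.

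\subsection{Main results}

Throughout, $\mu$ is a probability measure on $\R$ and $X$ has distribution $\mu$. For $z\in\C$ put
\[ U_\mu(z):=\E\log|z-X|,\qquad \sigma(z):=\left(\Var\log|z-X|\right)^{1/2}. \]
Let $h$ be a measurable centered Gaussian process on $\R$ with covariance
\[ \E h(x)h(x')=\Cov(\log|x-X|,\log|x'-X|). \]
Zeros are always counted with multiplicity.

\begin{theorem} \label{thm:two}
Assume that $\mu$ has a density in $L^s(\R)$ for some $s>1$ and that $\E|X|^{\delta}<\infty$ for some $\delta>0$. Let $X_1,Y_1,X_2,Y_2,\ldots$ be independent with distribution $\mu$, and let $N_n$ be the number of non-real zeros of
\[ \prod_{i=1}^n(z-X_i)+\prod_{i=1}^n(z-Y_i). \]
Then the local time
\[ \ell:=\lim_{\eps\downarrow0}\frac{1}{2\eps}\,\mu(\{x:|h(x)|\le\eps\}) \]
exists as a limit in $L^2$ and is not almost surely constant. As $n\to\infty$,
\[ \frac{N_n}{\sqrt{2n}\log n}\longrightarrow\ell\quad\text{in distribution},\qquad\frac{\E N_n}{\sqrt n\log n}\longrightarrow\frac1{\sqrt\pi}\int_\R\frac{d\mu(x)}{\sigma(x)}. \]
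\end{theorem}

\begin{remark}
The integral $\int\sigma^{-1}d\mu$ never exceeds $4$. Indeed, Lemma \ref{lem:rank} gives $\mu(\sigma\le\eps)\le4\eps^2$ for all $\eps>0$.
\end{remark}

\begin{example} \label{ex:cauchy}
Let $\mu$ be the standard Cauchy distribution. Write $x=\cot\pi u$ with $0<u<1$, and $X=\cot\pi V$ with $V$ uniform on $(0,1)$. The expansion $\log|2\sin\pi v|=-\sum_{j\ge1}j^{-1}\cos2\pi jv$ gives
\[ \log|x-X|-U_\mu(x)=\sum_{j\ge1}\frac{\cos2\pi jV-\cos2\pi j(V-u)}{j}. \]
Hence $\sigma(x)^2=\pi^2u(1-u)$ and $\E(h(x)-h(x'))^2=\pi^2|u-u'|(1-|u-u'|)$. Thus $h(\cot\pi u)/\pi$ is a standard Brownian bridge, whose local time at zero exceeds $t\ge0$ with probability $e^{-t^2/2}$ (a result of L\'evy; see \cite{Pitman}). Theorem \ref{thm:two} becomes
\[ \Prob\left(N_n>t\sqrt n\log n\right)\longrightarrow e^{-\pi^2t^2/4}\quad(t\ge0),\qquad\E N_n\sim\sqrt{n/\pi}\,\log n. \]
\end{example}

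\begin{example}
Let $\mu$ be the arcsine distribution on $[-1,1]$. The expansion $\log|\cos u-\cos v|=-\log2-2\sum_{j\ge1}j^{-1}\cos ju\cos jv$ gives $\sigma(\cos u)^2=(u-\pi/2)^2+\pi^2/12$ for $0\le u\le\pi$. Therefore
\[ \E N_n\sim2\pi^{-3/2}\log(2+\sqrt3)\,\sqrt n\log n. \]
\end{example}

\begin{remark}
It is essential that the two root distributions agree. Let $\mu\ne\nu$ be atomless and compactly supported on $\R$. Near infinity, $U_\mu-U_\nu$ is harmonic, tends to zero, and is not identically zero, so it changes sign. By symmetry it changes sign in the upper half-plane, and so $\max\{U_\mu,U_\nu\}$ is not harmonic there. By \cite{OR}, a positive proportion of the zeros are then non-real, with probability tending to one.
\end{remark}

Theorem \ref{thm:two} is a special case of a result which allows more summands and singular measures, and which also locates the non-real zeros.

\begin{assumption} \label{as:main}
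The probability measure $\mu$ on $\R$ has the following properties.
\begin{enumerate}[(i)]
\item There are $C,\alpha>0$ such that $\mu([x-r,x+r])\le Cr^\alpha$ and $\mu(\R\setminus[-r,r])\le Cr^{-\alpha}$ for all $x\in\R$ and $r>0$.
\item For $\mu$-almost every $x$, the local dimension
\[ \dim_\mu(x):=\lim_{r\downarrow0}\frac{\log\mu([x-r,x+r])}{\log r} \]
exists.
\end{enumerate}
\end{assumption}

By (i) and the differentiation theorem for measures, $\alpha\le\dim_\mu\le1$ outside a $\mu$-null set. We write $\theta(x):=1/\dim_\mu(x)$, with $\theta:=1$ on that null set. If $\mu$ is absolutely continuous, then (ii) holds with $\theta=1$.

Fix $m\ge2$, and let $\kappa_m$ be the expected maximum of $m$ independent standard normal variables, so that $\kappa_2=1/\sqrt\pi$. Let $h_1,\ldots,h_m$ be independent copies of $h$, and let $G(x)$ be the difference between the largest and the second largest of $h_1(x),\ldots,h_m(x)$. For a bounded Borel function $f:\R\to\R$ define
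\begin{equation} \label{eq:defL}
L(f):=\lim_{\eps\downarrow0}\frac1\eps\int_\R f(x)\one\{G(x)\le\eps\}\,d\mu(x).
\end{equation}
Under Assumption \ref{as:main} this limit exists in $L^2$ (Lemma \ref{lem:L}). It measures the set of points at which two of the processes are tied for the lead.

\begin{theorem} \label{thm:general}
Let $m\ge2$ be fixed and let $\mu$ satisfy Assumption \ref{as:main}. Let $X_{i,k}$, $i\ge1$, $1\le k\le m$, be independent with distribution $\mu$, and set
\[ p_{n,k}(z):=\prod_{i=1}^n(z-X_{i,k}),\qquad P_n:=\sum_{k=1}^mp_{n,k}. \]
Let $\mathcal Z_n$ be the multiset of non-real zeros of $P_n$. Then, for every bounded continuous $\varphi:\C\to\R$,
\[ \frac{1}{\sqrt n\log n}\sum_{z\in\mathcal Z_n}\varphi(z)\longrightarrow L(\varphi\theta) \]
in distribution, and the expectations converge to $\E L(\varphi\theta)=\kappa_m\int\varphi\theta\sigma^{-1}\,d\mu$.
\end{theorem}

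\begin{example}
For Cauchy roots and $m$ summands, the mean number of non-real zeros is asymptotic to $\kappa_m\sqrt n\log n$. The natural measure on the middle-thirds Cantor set satisfies Assumption \ref{as:main} with $\theta=\log3/\log2$, so its dimension appears in the leading constant.
\end{example}

The next result explains the logarithm. On average, all scales of $|\Im z|$ between $1$ and the root spacing $n^{-\theta}$ contribute equally. We prove this refinement in expectation only.

\begin{theorem} \label{thm:heights}
In the setting of Theorem \ref{thm:general}, let $a_n(z):=-\log|\Im z|/\log n$. For every bounded continuous $f:\R^2\to\R$,
\begin{equation} \label{eq:heights}
\frac{1}{\sqrt n\log n}\,\E\sum_{z\in\mathcal Z_n}f(\Re z,a_n(z))\longrightarrow\kappa_m\int_\R\int_0^{\theta(x)}f(x,a)\,da\,\frac{d\mu(x)}{\sigma(x)}.
\end{equation}
\end{theorem}

\subsection{Comparison to earlier work}

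The closest results are those of \cite{OR} and of Kraus, Michelen and O'Rourke \cite{KMO}, who treat unequal degrees and root distributions with arbitrary support. Both papers concern the limit of the empirical distribution, which does not detect $o(n)$ zeros and does not distinguish real zeros from nearly real ones. We are not aware of earlier work on Question \ref{q:main}. Counting real zeros is classical for polynomials with independent coefficients \cite{Kac,EK}.

Attaching a zero of one polynomial to a nearby root of another is familiar from the pairing of roots and critical points \cite{KS,OW}. The variance of $\log|z-X|$ and Edgeworth expansions also appear in the work of Ghosh, Ramachandran and Shekhar \cite{GRS} on the mean number of components of a random lemniscate.

From \cite{OR} we take the idea of comparing $\log|P_n|$ with $\max_k\log|p_{n,k}|$ by anti-concentration. The Fourier approach to local times is due to Berman \cite{Berman}; see also \cite{GH}. The decomposition in Section \ref{sec:real} is modeled on Tanaka's formula. Lemma \ref{lem:rank} is a version, for the logarithmic kernel, of the Hersch--Payne--Schiffer inequality for Steklov eigenvalues \cite{HPS}.

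\subsection{Notation}

Both $A\ll B$ and $A=O(B)$ mean $|A|\le CB$, where $C$ may depend on $\mu$, $m$, and any fixed test function or compact set. The integer $n$ is always taken large. We write $\ii$ for the imaginary unit, $\lambda$ for Lebesgue measure on $\C$, and $\Phi$ for the standard normal distribution function. In the array $(X_{i,k})$, we call $i$ the row and $k$ the column. We put
\[ v_z(t):=\log|z-t|-U_\mu(z),\qquad S_k(z):=\sum_{i=1}^nv_z(X_{i,k}),\qquad S:=(S_1,\ldots,S_m). \]
Superscripts, as in $S^{(i)}$ or $S^{(1,2)}$, list rows omitted from these sums. For $a\in\R^m$ let $\Gamma_k(a):=a_k-\max_{l\ne k}a_l$.

Finally, $\zeta$ is a random variable with density proportional to $(\sin(u/4)/u)^4$. It is symmetric, it has finite variance, and its characteristic function $\omega$ vanishes outside $[-1,1]$.

\subsection{Overview of the proofs and outline of the paper}

We bound the number of non-real zeros from above and from below by different methods. The upper bound comes from exhibiting many real zeros, each attached to a root of one of the summands.

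\begin{theorem} \label{thm:real}
In the setting of Theorem \ref{thm:general}, there are random sets $\mathcal G_n\subset\{X_{i,k}:i\le n,\ k\le m\}$ with the following properties.
\begin{enumerate}[(a)]
\item Almost surely there are disjoint intervals $I_x\ni x$, $x\in\mathcal G_n$, each containing a real zero of $P_n$.
\item For every bounded Borel $f:\R\to\R$,
\[ \frac{1}{\sqrt n\log n}\Big(n\int f\,d\mu-\sum_{x\in\mathcal G_n}f(x)\Big)\longrightarrow L(f\theta) \]
in distribution, with convergence of expectations.
\end{enumerate}
\end{theorem}

The lower bound comes from an expansion of the mean potential which is accurate enough to be differentiated close to the real axis.

\begin{theorem} \label{thm:potential}
In the setting of Theorem \ref{thm:general}, let $\gamma(z):=\sigma(z)^{-2}\,\E v_z(X)^3$. There is a constant $c_m$ such that, uniformly on compact subsets of $\C$,
\[ \E\log|P_n(z)|=nU_\mu(z)+\kappa_m\sqrt n\,\sigma(z)+c_m\gamma(z)+O\Big(\frac{\log n}{\sqrt n}\Big). \]
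\end{theorem}

The two bounds agree in expectation. It follows that Theorem \ref{thm:real} misses only $o(\sqrt n\log n)$ real zeros on average, and this gives the limit law.

Section \ref{sec:prelim} collects preliminary estimates. Theorems \ref{thm:real} and \ref{thm:potential} are proved in Sections \ref{sec:real} and \ref{sec:potential}, and the main results are deduced in Section \ref{sec:main}. The appendix contains two deterministic lemmas. Assumption \ref{as:main} is in force from now on.

\section{Preliminary results} \label{sec:prelim}

\begin{lemma} \label{lem:basic}
\begin{enumerate}[(a)]
\item For each $q\ge1$, $\sup_{z\in\C}\E|v_z(X)|^q<\infty$. If $X'$ is an independent copy of $X$, then $\log|X-X'|$ has finite moments of all orders.
\item The functions $U_\mu$, $\sigma$ and $\gamma$ are continuous on $\C$, and $\sigma>0$.
\item Uniformly for $z$ in a compact set, $u\in\R$ and $s>0$,
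\[ \Prob\big(\big|\log|z-X|-u\big|\le s\big)\ll s^{\alpha/4}. \]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y:=|z-X|/(1+|z|)$, so that $Y\le1+|X|$. If $Y\le r\le1/2$, then $X$ lies in a fixed interval of length $2r(1+|z|)$, and also $1+|X|\ge(1+|z|)/2$. Assumption \ref{as:main}(i) bounds the probability of each of these events, and the geometric mean of the two bounds gives $\Prob(Y\le r)\ll r^{\alpha/2}$. Thus $\log Y$ has exponential tails uniformly in $z$. Since $\log(1+|X'|)$ also has exponential tails, (a) follows.

By uniform integrability, $z\mapsto\log|z-X|$ is continuous into every $L^q$. Moreover $\sigma>0$, because $\mu$ has no atoms and $t\mapsto|z-t|$ is at most two-to-one. This proves (b).

For (c) we may take $s\le1$. The event confines $(X-\Re z)^2$ to an interval of length $O(e^{2u}s)$, and hence confines $X$ to two intervals of length $O(e^u\sqrt s)$. It also implies $|z-X|\ge e^{u-1}$. Its probability is therefore both $O(e^{\alpha u}s^{\alpha/2})$ and $O(e^{-\alpha u})$, and we take the geometric mean.
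\end{proof}

For $r\in\{1,2\}$ and $\mathbf z\in\C^r$, let $\Sigma(\mathbf z)$ be the covariance matrix of $(v_{z_j}(X))_{j\le r}$, and let $\psi_{\mathbf z}$ be its characteristic function. Put
\[ K(\mathbf z):=(\det\Sigma(\mathbf z))^{-2/3}. \]
The entries of $\Sigma$ are bounded, so $(\det\Sigma)^{-1/2}\ll K$. Also $K(x)K(x')\le K(x,x')$.

\begin{lemma} \label{lem:K}
The integrals $\int K(x)^{5/4}\,d\mu(x)$ and $\iint K(x,x')^{5/4}\,d\mu(x)\,d\mu(x')$ are finite.
\end{lemma}

\begin{proof}
The number $\sigma(x)$ is the distance in $L^2(\mu)$ from $\log|x-\cdot|$ to the constants. Let $\rho_x(x')$ be the distance from $\log|x'-\cdot|$ to the span of $1$ and $\log|x-\cdot|$. Then
\[ K(x)^{5/4}=\sigma(x)^{-5/3},\qquad K(x,x')^{5/4}=\sigma(x)^{-5/3}\rho_x(x')^{-5/3}. \]
Lemma \ref{lem:rank} gives $\mu(\sigma\le\eps)\le4\eps^2$ and $\mu(\rho_x\le\eps)\le16\eps^2$ for every $x$. Since $5/3<2$, it remains to integrate first in $x'$ and then in $x$.
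\end{proof}

\begin{lemma}[Anti-concentration] \label{lem:anti}
There is $c>0$ such that the following holds. Let $r\in\{1,2\}$ and $\mathbf z\in\C^r$, and suppose $\Sigma=\Sigma(\mathbf z)$ is invertible. Then
\begin{equation} \label{eq:gauss}
|\psi_{\mathbf z}(t)|\le e^{-t\cdot\Sigma t/6}\quad\text{for }\|t\|_\infty\le t_0:=c(\det\Sigma)^{1/12},
\end{equation}
and, for integers $N\ge2$,
\begin{equation} \label{eq:fourier}
\int_{[-1,1]^r}|\psi_{\mathbf z}(t)|^N\,dt\ll K(\mathbf z)N^{-r/2}.
\end{equation}
The sum of $N$ independent copies of $(v_{z_j}(X))_{j\le r}$ lies in any given box with side lengths $b_j$ with probability $O\big(K(\mathbf z)N^{-r/2}\prod_j(1+b_j)\big)$. All constants are independent of $\mathbf z$.
\end{lemma}

\begin{proof}
Let $\xi$ be the difference of two independent copies of the vector. Since $1-\cos u\ge(u^2-u^{14})/3$ for all real $u$, Lemma \ref{lem:basic}(a) gives
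\[ 1-|\psi_{\mathbf z}(t)|^2=\E(1-\cos(t\cdot\xi))\ge\tfrac23\,t\cdot\Sigma t-O(|t|^{14}). \]
As $t\cdot\Sigma t\gg|t|^2\det\Sigma$, this proves \eqref{eq:gauss} for small $c$. We also choose $c$ so that $t_0\le1$.

The function $\Lambda(t):=\prod_j(1-|t_j|/t_0)_+$ has a nonnegative Fourier transform. With $M:=\lfloor N/2\rfloor$, the function $|\psi_{\mathbf z}|^{2M}$ is the characteristic function of a random vector $\Xi$. So for every $a\in\R^r$,
\[ \int|\psi_{\mathbf z}(t)|^{2M}\Lambda(t-a)\,dt=\E\,e^{\ii a\cdot\Xi}\widehat\Lambda(\Xi)\le\int|\psi_{\mathbf z}|^{2M}\Lambda\,dt\ll\frac{N^{-r/2}}{\sqrt{\det\Sigma}}. \]
The indicator of $[-1,1]^r$ is bounded by a sum of $O(t_0^{-2})$ translates of $\Lambda$, and \eqref{eq:fourier} follows. The last claim follows from Esseen's inequality \cite[Lemma 7.17]{TV}: a random vector in $\R^r$ with characteristic function $\psi$ lies in a given unit cube with probability $O(\int_{[-1,1]^r}|\psi|)$.
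\end{proof}

We now construct the limit. Let $\delta_R(u):=\frac1{2\pi}\int_{-R}^Re^{\ii su}\,ds$. For bounded Borel $f$ and $H\in L^2(\mu)^m$ set
\[ \Psi_R(f,H):=\sum_{k=1}^m\int f(x)\,\delta_R(\Gamma_k(H(x)))\,d\mu(x). \]
This is a bounded Lipschitz function of $H$. Write $\mathbf h:=(h_1,\ldots,h_m)$.

\begin{lemma} \label{lem:L}
The limit \eqref{eq:defL} exists in $L^2$, and $\Psi_R(f,\mathbf h)\to L(f)$ in $L^2$ as $R\to\infty$. Moreover $\E L(f)=\kappa_m\int f\sigma^{-1}\,d\mu$.
\end{lemma}

\begin{proof}
For each $x$, almost surely $\one\{G(x)\le\eps\}=\sum_k\one\{0<\Gamma_k(\mathbf h(x))\le\eps\}$. Fix $k$. Given $(h_l)_{l\ne k}$, the vector $(\Gamma_k(\mathbf h(x)),\Gamma_k(\mathbf h(x')))$ is Gaussian with covariance $\Sigma(x,x')$. Hence, for bounded real $\eta\in L^2(\R)$, Plancherel's theorem gives
\[ \E\Big|\int f\,\eta(\Gamma_k(\mathbf h))\,d\mu\Big|^2\ll\iint\int_{\R^2}|\widehat\eta(s_1)\widehat\eta(s_2)|\,e^{-s\cdot\Sigma(x,x')s/2}\,ds\,d\mu(x)\,d\mu(x'). \]
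The exponential factor is integrable by Lemma \ref{lem:K}. The Fourier transforms of the kernels $\eps^{-1}\one_{(0,\eps]}$ and $\delta_R$ are bounded by $1$ and tend to $1$ pointwise. Taking $\eta$ to be the difference of two such kernels, we obtain the first two claims by dominated convergence.

The density of $\Gamma_k(\mathbf h(x))$ is continuous and at most $1/\sigma(x)$. Its value at zero is $\sigma(x)^{-1}\int\Phi'\,d(\Phi^{m-1})$. Integration by parts gives $m\int\Phi'\,d(\Phi^{m-1})=\int u\,d(\Phi^m)(u)=\kappa_m$, and the formula for the mean follows.
\end{proof}

\section{Proof of Theorem \ref{thm:real}} \label{sec:real}

\subsection{A reduction}

Almost surely the $mn$ roots $X_{i,k}$ are distinct. For one of these roots $x$, let $T(x):=\sum_{w\ne x}|x-w|^{-1}$, where $w$ runs over the other $mn-1$ roots. Call a root $x$ of $p_{n,k}$ \emph{dominant} if
\[ |p_{n,k}'(x)|>6m\,T(x)\max_{l\ne k}|p_{n,l}(x)|. \]
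Define
\[ A_{i,k}:=\Gamma_k\big(S^{(i)}(X_{i,k})\big),\qquad\tau(x):=\theta(x)\log n, \]
and let $\mathcal G_n$ consist of the dominant roots $X_{i,k}$ with $A_{i,k}>\tau(X_{i,k})$. Part (a) of Theorem \ref{thm:real} follows from Lemma \ref{lem:newton}. For part (b), write
\begin{align*}
n\int f\,d\mu-\sum_{x\in\mathcal G_n}f(x)&=\Big(n\int f\,d\mu-\sum_{i,k}f(X_{i,k})\one\{A_{i,k}>0\}\Big)\\
&\quad+\sum_{i,k}f(X_{i,k})\one\{A_{i,k}>\tau(X_{i,k}),\ X_{i,k}\text{ not dominant}\}\\
&\quad+\sum_{i,k}f(X_{i,k})\one\{0<A_{i,k}\le\tau(X_{i,k})\}.
\end{align*}
Call the three terms $V_1,V_2,V_3$. Part (b) is a consequence of the next three lemmas.

\begin{lemma} \label{lem:V1}
$\E V_1^2=O(n)$.
\end{lemma}

\begin{lemma} \label{lem:V2}
$\E|V_2|=o(\sqrt n\log n)$.
\end{lemma}

\begin{lemma} \label{lem:V3}
$V_3/(\sqrt n\log n)\to L(f\theta)$ in distribution, with convergence of expectations.
\end{lemma}

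\subsection{Proof of Lemma \ref{lem:V1}}

We have $V_1=-\sum_iD_i$, where
\[ D_i:=\sum_{k=1}^mf(X_{i,k})\one\{\Gamma_k(S^{(i)}(X_{i,k}))>0\}-\int f\,d\mu. \]
For each $x$, the coordinates of $S^{(i)}(x)$ are independent and atomless, so almost surely exactly one $k$ has $\Gamma_k(S^{(i)}(x))>0$. Therefore $D_i$ has mean zero given all rows other than $i$. Since the $D_i$ are bounded and exchangeable, it is enough to prove $\E D_1D_2=O(1/n)$.

Define $D_1^\circ,D_2^\circ$ by using $S^{(1,2)}$ in place of $S^{(1)}$ and $S^{(2)}$. These variables have the same conditional centering. In addition, $D_1^\circ$ does not depend on row $2$, and $D_2^\circ$ does not depend on row $1$. Hence $\E D_1^\circ D_2=\E D_1D_2^\circ=\E D_1^\circ D_2^\circ=0$, and
\[ |\E D_1D_2|=|\E(D_1-D_1^\circ)(D_2-D_2^\circ)|\ll\Prob(D_1\ne D_1^\circ,\ D_2\ne D_2^\circ). \]
On the last event there are entries $x$ of row $1$ and $x'$ of row $2$, and indices $k\ne l$ and $k'\ne l'$, such that
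\begin{align*}
|S_k^{(1,2)}(x)-S_l^{(1,2)}(x)|&\le b:=\textstyle\sum_j|v_x(X_{2,j})|,\\
|S_{k'}^{(1,2)}(x')-S_{l'}^{(1,2)}(x')|&\le b':=\textstyle\sum_j|v_{x'}(X_{1,j})|.
\end{align*}
Fix one of the finitely many choices, and condition on rows $1$ and $2$. If $\{k,l\}$ and $\{k',l'\}$ share an index, condition on all other columns and apply Lemma \ref{lem:anti} with $r=2$. Otherwise the two events are independent, and we apply the lemma twice with $r=1$. In both cases the conditional probability is
\[ O\big(n^{-1}K(x,x')(1+b)(1+b')\big). \]
The pair $(x,x')$ has law $\mu\otimes\mu$. By H\"older's inequality with exponents $5/4,10,10$ and Lemmas \ref{lem:basic} and \ref{lem:K}, the expectation of this bound is $O(1/n)$. \qed

\subsection{Proof of Lemma \ref{lem:V2}}

Write $x=X_{1,1}$, $A=A_{1,1}$ and $T=T(x)$. By symmetry we must show that
\[ \Prob(A>\tau(x),\ x\text{ not dominant})=o(n^{-1/2}\log n). \]
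For $l\ge2$,
\[ \log\Big|\frac{p_{n,1}'(x)}{p_{n,l}(x)}\Big|=S_1^{(1)}(x)-S_l^{(1)}(x)-\log|x-X_{1,l}|. \]
So if $x$ is not dominant, then $A\le\log(T/2)+B$, where
\[ B:=\log(12m)+\max_{l\ge2}\log|x-X_{1,l}|. \]

Split rows $2,\ldots,n$ into sets $J_1,J_2$ of size at least $n/3$, and let $T_j$ be the part of $T$ coming from rows $\{1\}\cup J_j$. Since $T\le2\max(T_1,T_2)$, our event implies $\tau(x)<A\le\log T_j+B$ for some $j$. Condition on everything except $X_{i,1}$, $i\in J_{3-j}$. This fixes both endpoints of the interval, and Lemma \ref{lem:anti} bounds the probability in question by a constant times
\[ n^{-1/2}\,\E\big[K(x)\big(1+|B|+(\log T-\tau(x))_+\big)\big]. \]
By H\"older's inequality and Lemmas \ref{lem:basic} and \ref{lem:K}, it suffices to show that
\[ \Big(\frac{\log T}{\log n}-\theta(x)\Big)_+\longrightarrow0\quad\text{in }L^5. \]
A union bound gives $\Prob(T>u)\ll n(n/u)^\alpha$, so these variables are bounded in every $L^q$. To see that they tend to zero in probability, fix a value of $x$ at which $\dim_\mu(x)$ exists and is at most $1$. If $0<\beta<\dim_\mu(x)$, then $\int|x-t|^{-\beta}\,d\mu(t)<\infty$. Since $\beta<1$, we have $T^\beta\le\sum_{w\ne x}|x-w|^{-\beta}$, and so $\E[T^\beta\mid x]\le C_{x,\beta}\,n$. Apply Markov's inequality and let $\beta\uparrow\dim_\mu(x)$. \qed

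\subsection{Proof of Lemma \ref{lem:V3}}

Put $g:=f\theta$. We will show that
\begin{equation} \label{eq:approx}
\lim_{R\to\infty}\limsup_{n\to\infty}\E\Big|\frac{V_3}{\sqrt n\log n}-\Psi_R\Big(g,\frac S{\sqrt n}\Big)\Big|=0.
\end{equation}
This is sufficient. Indeed, $S$ is a sum of $n$ independent, identically distributed, centered, square integrable elements of $L^2(\mu)^m$. The central limit theorem in Hilbert space \cite[Chapter 10]{LT} therefore gives $S/\sqrt n\to\mathbf h$ in distribution. Since $\Psi_R(g,\cdot)$ is bounded and continuous, the lemma follows from \eqref{eq:approx} and Lemma \ref{lem:L}.

We prove \eqref{eq:approx} separately for the terms belonging to each column $k$, and abbreviate $x_i=X_{i,k}$ and $A_i=A_{i,k}$.

\emph{Smoothing.} Let $w:=\sqrt{\log n}$ and $\eta_x(a):=\Prob(0<a+w\zeta\le\tau(x))$. Then
\[ |\one\{0<a\le\tau(x)\}-\eta_x(a)|\le\Prob\big(\min(|a|,|a-\tau(x)|)\le w|\zeta|\big). \]
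By Lemmas \ref{lem:anti} and \ref{lem:K}, replacing the indicators in $V_3$ by $\eta_{x_i}(A_i)$ changes $V_3$ by $O(w\sqrt n)$ in $L^1$, which is negligible. By Fourier inversion,
\begin{equation} \label{eq:inversion}
\frac{1}{\sqrt n\log n}\sum_if(x_i)\eta_{x_i}(A_i)=\frac1n\sum_i\frac{g(x_i)}{2\pi}\int_\R M_n(x_i,s)e^{\ii sA_i/\sqrt n}\,ds,
\end{equation}
where
\[ M_n(x,s):=\omega(ws/\sqrt n)\int_0^1e^{-\ii su\tau(x)/\sqrt n}\,du. \]
Note that $|M_n|\le1$, that $M_n=0$ for $|s|>\sqrt n/w$, and that $M_n\to1$ uniformly for $x\in\R$ and $|s|\le R$.

\emph{High frequencies.} Let $W_i$ be the part of the $i$th integral in \eqref{eq:inversion} over $|s|>R$. Since $|W_i|\le2\sqrt n/w$, the diagonal terms in $\E|n^{-1}\sum_ig(x_i)W_i|^2$ contribute $O(w^{-2})=o(1)$. For the other terms, condition on the $\sigma$-field $\mathcal F$ generated by rows $1,2$ and the columns other than $k$. Then $(A_1,A_2)$ is a fixed translate of $(S_k^{(1,2)}(x_1),S_k^{(1,2)}(x_2))$, so
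\[ |\E[W_1\overline{W_2}\mid\mathcal F]|\le\int_{R<|s_1|,|s_2|\le\sqrt n/w}|\psi_{(x_1,x_2)}(s/\sqrt n)|^{n-2}\,ds. \]
The right-hand side is $O(K(x_1,x_2))$ by \eqref{eq:fourier}, and this bound is integrable. For fixed $(x_1,x_2)$ with $\det\Sigma(x_1,x_2)>0$, we have $1/w\le t_0$ for large $n$, so \eqref{eq:gauss} applies on the whole domain of integration. The reverse Fatou lemma gives
\[ \limsup_{n\to\infty}\E\Big|\frac1n\sum_ig(x_i)W_i\Big|^2\ll\iint\int_{|s_1|,|s_2|>R}e^{-s\cdot\Sigma(x,x')s/7}\,ds\,d\mu(x)\,d\mu(x'). \]
By Lemma \ref{lem:K}, this tends to zero as $R\to\infty$.

\emph{Low frequencies.} Fix $R$. The part of \eqref{eq:inversion} with $|s|\le R$ equals $n^{-1}\sum_ig(x_i)\delta_R(A_i/\sqrt n)+o(1)$. Consider the bounded, exchangeable variables
\[ B_i:=g(x_i)\delta_R(A_i/\sqrt n)-\int g(x)\,\delta_R\big(\Gamma_k(S(x))/\sqrt n\big)\,d\mu(x). \]
Replacing $S$, $S^{(1)}$ and $S^{(2)}$ by $S^{(1,2)}$ changes $B_1$ and $B_2$ by $O(R^2n^{-1/2})$ in $L^1$. After this replacement they are independent and centered given rows $3,\ldots,n$. Thus $\E B_1B_2\to0$, and $n^{-1}\sum_iB_i\to0$ in $L^2$. This proves \eqref{eq:approx}. \qed

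\section{Proof of Theorem \ref{thm:potential}} \label{sec:potential}

In this section $z$ ranges over a fixed compact set, and all estimates are uniform in $z$. By Lemma \ref{lem:basic}, the quantities $\sigma(z)$, $1/\sigma(z)$ and $K(z)$ are bounded. Since $\log|p_{n,k}|=nU_\mu+S_k$, the theorem follows from the next two lemmas.

\begin{lemma} \label{lem:max}
$\E\big|\log|P_n(z)|-\max_k\log|p_{n,k}(z)|\big|\ll n^{-1/2}\log n$.
\end{lemma}

\begin{proof}
Let $R_k:=\sum_{l\ne k}p_{n,l}(z)/p_{n,k}(z)$, $Y_k:=\big|\log|R_k|\big|$, and $H(y):=-\log(1-e^{-y})$. If $k$ attains the maximum, the quantity to be estimated is $\big|\log|1+R_k|\big|$, and $|R_k|\le m$. When $|R_k|\le1$, this quantity is at most $H(Y_k)$. When $1<|R_k|\le m$, it is at most $Y_k+H(Y_k)\ll H(Y_k)$. So it suffices to bound $\E H(Y_k)$ for each fixed $k$.

Condition on the columns other than $k$. Lemma \ref{lem:anti}, and Lemma \ref{lem:basic}(c) applied to a single root, give
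\[ \Prob(Y_k\le y)\ll\min\{(1+y)n^{-1/2},\,y^{\alpha/4}\}. \]
Splitting the integral below at $y=n^{-2/\alpha}$, we find
\[ \E H(Y_k)=\int_0^\infty\frac{\Prob(Y_k\le y)}{e^y-1}\,dy\ll n^{-1/2}\log n.\qedhere \]
\end{proof}

\begin{lemma} \label{lem:edgeworth}
With $c_m:=\frac m6\int v\Phi'(v)\,d(\Phi^{m-1})(v)$,
\[ \E\max_kS_k(z)=\kappa_m\sqrt n\,\sigma(z)+c_m\gamma(z)+O(n^{-1/2}). \]
\end{lemma}

\begin{proof}
We suppress $z$. Let $b$ be a large constant, and let $\zeta_1,\ldots,\zeta_m$ be independent copies of $\zeta$, independent of the roots. We first replace $S_k$ by $S_k+b\zeta_k$, one index at a time. For real $s,y,M$,
\[ |\max(s+y,M)-\max(s,M)-y\one\{s>M\}|\le|y|\,\one\{|s-M|\le|y|\}. \]
Since $\zeta$ is centered with finite variance, Lemma \ref{lem:anti} shows that each replacement changes the expected maximum by $O(n^{-1/2})$.

Let $F$ be the distribution function of $W_k:=(S_k+b\zeta_k)/(\sigma\sqrt n)$. Its characteristic function is
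\[ \widehat F(t)=\psi_z\Big(\frac t{\sigma\sqrt n}\Big)^n\omega\Big(\frac{bt}{\sigma\sqrt n}\Big). \]
For $|t|\le\sigma\sqrt n/b$, the second factor is $1+O(t^2/n)$. The logarithm of the first is $-t^2/2-\ii\gamma t^3/(6\sigma\sqrt n)+O(t^4/n)$, and for large $b$ the last two terms together have modulus at most $t^2/8$. Hence
\begin{equation} \label{eq:edge}
\widehat F(t)=e^{-t^2/2}\Big(1-\frac{\ii\gamma t^3}{6\sigma\sqrt n}\Big)+O\Big(\frac{t^2e^{-t^2/4}}n\Big).
\end{equation}
This also holds for $|t|>\sigma\sqrt n/b$, where $\widehat F(t)=0$ and $t^2/n\gg1$.

By Plancherel's theorem, $\int(\Phi-F)^2\,du=\frac1{2\pi}\int|\widehat F(t)-e^{-t^2/2}|^2t^{-2}\,dt=O(1/n)$. Therefore
\begin{align*}
\E\max_kW_k-\kappa_m&=\int(\Phi^m-F^m)\,du=m\int\Phi^{m-1}(\Phi-F)\,du+O(1/n)\\
&=m\int\Big(\int_v^\infty(\Phi-F)\,du\Big)\,d(\Phi^{m-1})(v)+O(1/n).
\end{align*}
Both distributions are centered, so the inner integral equals $\frac12(\E|W_1-v|-\E|Z-v|)$ with $Z$ standard normal. Using $|y|=\frac1\pi\int_\R(1-\cos ty)t^{-2}\,dt$ and \eqref{eq:edge}, we see that it is
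\[ \frac1{2\pi}\int_\R\Re\big[e^{-\ii tv}(e^{-t^2/2}-\widehat F(t))\big]\frac{dt}{t^2}=\frac{\gamma\,v\Phi'(v)}{6\sigma\sqrt n}+O(1/n), \]
uniformly in $v$. Multiplying by $\sigma\sqrt n$ finishes the proof.
\end{proof}

\section{Proof of main results} \label{sec:main}

We will use Green's formula: for $\varphi\in C_c^\infty(\C)$,
\begin{equation} \label{eq:green}
\sum_{z:P_n(z)=0}\varphi(z)-n\int\varphi\,d\mu=\frac1{2\pi}\int_\C\Delta\varphi\,(\log|P_n|-nU_\mu)\,d\lambda.
\end{equation}

\subsection{A lower bound}

\begin{lemma} \label{lem:lower}
If $f\ge0$ is continuous and compactly supported on $\R^2$, then the lower limit of the left-hand side of \eqref{eq:heights} is at least its right-hand side.
\end{lemma}

\begin{proof}
\emph{The test function.} Choose a smooth $\chi\ge0$ supported in $[-1,1]$ with $\sum_{l\in\mathbb Z}\chi(\cdot-l)=1$. The functions
\[ \chi_{j,l}(x+\ii y):=\chi(2^jx-l)\,\chi(j+\log_2y),\qquad j,l\in\mathbb Z, \]
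form a partition of unity on the upper half-plane, and $\int|\Delta\chi_{j,l}|\,d\lambda$ does not depend on $(j,l)$. Call $(j,l)$ \emph{heavy} if $j\ge0$ and
\begin{equation} \label{eq:heavy}
\mu\big([(l-\log n)2^{-j},(l+\log n)2^{-j}]\big)\ge n^{-1}\log^4n.
\end{equation}
Assumption \ref{as:main}(i) forces $j=O(\log n)$. For each $j$, these intervals cover every point $O(\log n)$ times. So there are $O(n/\log^2n)$ heavy pairs in all.

Let $f_{j,l}$ be the infimum of $f(\Re z,a_n(z))$ on the support of $\chi_{j,l}$, and put
\[ \varphi_n:=\sum_{(j,l)\text{ heavy}}f_{j,l}\,\chi_{j,l}. \]
Then $0\le\varphi_n(z)\le f(\Re z,a_n(z))$ and $\int|\Delta\varphi_n|\,d\lambda\ll n/\log^2n$. The support of $\varphi_n$ lies in a fixed compact subset of $\C$ and in $\{\Im z\ge n^{-C}\}$ for some constant $C$.

Non-real zeros come in conjugate pairs, and $\sigma,\gamma$ are smooth off $\R$. Hence \eqref{eq:green} and Theorem \ref{thm:potential} give
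\begin{equation} \label{eq:lower}
\E\sum_{z\in\mathcal Z_n}f(\Re z,a_n(z))\ge\frac1\pi\int\varphi_n\big(\kappa_m\sqrt n\,\Delta\sigma+c_m\Delta\gamma\big)\,d\lambda-O\Big(\frac{\sqrt n}{\log n}\Big).
\end{equation}

\emph{The two Laplacians.} Let $Q_j(z):=\int\log^j|z-t|\,d\mu(t)$. Then $\gamma$ is a polynomial in $Q_1,Q_2,Q_3$ divided by $\sigma^2=Q_2-Q_1^2$. On our compact set the $Q_j$ are bounded and $\sigma$ is bounded below. So for non-real $z$ in that set,
\[ |\Delta\gamma|\ll\sum_{j=1}^3\big(|\nabla Q_j|^2+|\Delta Q_j|\big)\ll\int\frac{1+\log^4|z-t|}{|z-t|^2}\,d\mu(t). \]
It follows that $\int\varphi_n|\Delta\gamma|\,d\lambda\ll\log^5n$.

Taking the Laplacian of $\sigma^2=Q_2-Q_1^2$ gives
\[ \sigma\Delta\sigma=\int\frac{d\mu(t)}{|z-t|^2}-|\nabla Q_1|^2-|\nabla\sigma|^2. \]
By the Cauchy--Schwarz inequality,
\[ |\nabla Q_1|^2+|\nabla\sigma|^2\ll\Big(\int\frac{1+\big|\log|z-t|\big|}{|z-t|}\,d\mu(t)\Big)^2\ll\int\frac{d\mu(t)}{|z-t|^{2-\alpha/2}}, \]
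because $\int(1+\log^2|z-t|)|z-t|^{-\alpha/2}\,d\mu(t)$ is bounded by Assumption \ref{as:main}(i). The right-hand side is integrable over compact subsets of $\C$. Thus
\[ \int\varphi_n\Delta\sigma\,d\lambda=\iint\frac{\varphi_n(z)}{\sigma(z)|z-t|^2}\,d\lambda(z)\,d\mu(t)+O(1). \]
The substitution $z=t+n^{-a}(u+\ii)$ turns the double integral into
\begin{equation} \label{eq:triple}
\log n\iiint\frac{\varphi_n(t+n^{-a}(u+\ii))}{\sigma(t+n^{-a}(u+\ii))}\,\frac{du}{1+u^2}\,da\,d\mu(t).
\end{equation}

\emph{Passing to the limit.} Fix $t$ outside the null set in the definition of $\theta$, and fix $u\in\R$ and $0<a<\theta(t)$. Suppose $\chi_{j,l}$ is nonzero at $t+n^{-a}(u+\ii)$. Then $2^{-j}$ is within a factor $2$ of $n^{-a}$, and $|l2^{-j}-t|\le(1+2|u|)2^{-j}$. For large $n$, the interval in \eqref{eq:heavy} therefore contains $[t-n^{-a},t+n^{-a}]$, which has measure $n^{-a/\theta(t)+o(1)}$. So every such pair is heavy.

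By continuity of $f$ and $\sigma$, the quotient $\varphi_n/\sigma$ in \eqref{eq:triple} tends to $f(t,a)/\sigma(t)$. Fatou's lemma gives
\[ \liminf_{n\to\infty}\frac1{\log n}\int\varphi_n\Delta\sigma\,d\lambda\ge\pi\int\int_0^{\theta(t)}f(t,a)\,da\,\frac{d\mu(t)}{\sigma(t)}. \]
Substituting in \eqref{eq:lower} proves the lemma.
\end{proof}

\subsection{Proof of Theorems \ref{thm:general} and \ref{thm:heights}}

Select one real zero of $P_n$ in each interval $I_x$ of Theorem \ref{thm:real}, and let $E_n\ge0$ be the number of remaining real zeros. Then
\[ \#\mathcal Z_n+E_n=n-\#\mathcal G_n. \]
Put $c:=\kappa_m\int\theta\sigma^{-1}\,d\mu$. By Theorem \ref{thm:real} and Lemma \ref{lem:L}, the right-hand side has mean $(c+o(1))\sqrt n\log n$. Letting $f\uparrow1$ in Lemma \ref{lem:lower} shows that $\E\#\mathcal Z_n\ge(c-o(1))\sqrt n\log n$. Consequently
\begin{equation} \label{eq:sandwich}
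\E\#\mathcal Z_n=(c+o(1))\sqrt n\log n,\qquad\E E_n=o(\sqrt n\log n).
\end{equation}

Both sides of \eqref{eq:heights} are integrals of $f$ against finite measures, and by \eqref{eq:sandwich} the total masses converge. By monotone convergence, Lemma \ref{lem:lower} extends to all bounded continuous $f\ge0$. Applying it to $\|f\|_\infty\pm f$ proves Theorem \ref{thm:heights}.

Next let $\varphi\in C_c^\infty(\C)$ be real-valued. By Lemma \ref{lem:max} and the bound $\E S_k(z)^2\ll n$, the right-hand side of \eqref{eq:green} is $O(\sqrt n)$ in $L^1$. Since the intervals $I_x$ are disjoint, the sum of $\varphi$ over the real zeros differs from $\sum_{x\in\mathcal G_n}\varphi(x)$ by at most $\int_\R|\varphi'(x)|\,dx+\|\varphi\|_\infty E_n$. By \eqref{eq:sandwich},
\[ \E\Big|\sum_{z\in\mathcal Z_n}\varphi(z)-\Big(n\int\varphi\,d\mu-\sum_{x\in\mathcal G_n}\varphi(x)\Big)\Big|=o(\sqrt n\log n). \]
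Theorem \ref{thm:real} now gives Theorem \ref{thm:general} for such $\varphi$.

In particular, the measures $\nu_n:=(\sqrt n\log n)^{-1}\E\sum_{z\in\mathcal Z_n}\delta_z$ converge vaguely to $\nu_\infty:=\kappa_m\theta\sigma^{-1}\mu$. By \eqref{eq:sandwich} they converge weakly. Given a bounded continuous $\varphi$ and $\eps>0$, choose $\tilde\varphi\in C_c^\infty(\C)$ with $\int|\varphi-\tilde\varphi|\,d\nu_\infty<\eps$. Then $\int|\varphi-\tilde\varphi|\,d\nu_n<\eps$ for large $n$, and
\[ \E|L(\varphi\theta)-L(\tilde\varphi\theta)|\le\E L(|\varphi-\tilde\varphi|\theta)<\eps. \]
So replacing $\varphi$ by $\tilde\varphi$ changes both the normalized sum and its claimed limit by less than $\eps$ in $L^1$. This proves Theorem \ref{thm:general}. \qed

\subsection{Proof of Theorem \ref{thm:two}}

H\"older's and Markov's inequalities give Assumption \ref{as:main}(i), and the Lebesgue differentiation theorem gives (ii) with $\theta=1$. For $m=2$, the process $G=|h_1-h_2|$ has the law of $\sqrt2\,|h|$. Hence $\ell$ exists, and $L(1)$ has the law of $\sqrt2\,\ell$. Both limits follow from Theorem \ref{thm:general} with $\varphi=1$.

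Finally, by Lemma \ref{lem:K} and dominated convergence,
\[ \Var\ell=\frac1{2\pi}\iint\Big(\frac1{\sqrt{\det\Sigma(x,x')}}-\frac1{\sigma(x)\sigma(x')}\Big)\,d\mu(x)\,d\mu(x'). \]
The integrand is nonnegative, and it is positive wherever $\E h(x)h(x')\ne0$. This holds on an open neighborhood of the diagonal, which has positive $\mu\otimes\mu$-measure. Thus $\Var\ell>0$. \qed

\appendix

\section{Deterministic tools}

The first lemma produces a real zero near each root at which one summand is steep compared with the size of the others.

\begin{lemma} \label{lem:newton}
Let $m\ge2$, and let $p_1,\ldots,p_m$ be nonconstant monic polynomials whose product has only real, simple roots. For a root $x$ of the product, let $T(x):=\sum_{w\ne x}|x-w|^{-1}$, summed over its other roots, and let $I_x$ be the open interval with center $x$ and radius $1/(2T(x))$. These intervals are disjoint. If $p_k(x)=0$ and
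\[ |p_k'(x)|>6m\,T(x)\max_{l\ne k}|p_l(x)|, \]
then $\sum_lp_l$ has a zero in $I_x$.
\end{lemma}

\begin{proof}
The radius of $I_x$ is at most half the distance from $x$ to any other root, so the intervals are disjoint. For $u$ in the closure of $I_x$ and $l\ne k$,
\[ \frac{p_k(u)}{p_l(u)}=(u-x)\,\frac{p_k'(x)}{p_l(x)}\prod_w\Big(1+\frac{u-x}{x-w}\Big)^{\pm1}, \]
where $w$ runs over the roots of $p_kp_l$ other than $x$. Since $|\log(1+s)|\le2|s|$ for $|s|\le1/2$, the product is at least $1/e$. At both endpoints of $I_x$ we get $|p_k/p_l|>3m/e>m$, so $\sum_lp_l$ has the sign of $p_k$ there. As $p_k$ has opposite signs at the two endpoints, the claim follows.
\end{proof}

The second lemma says that few of the functions $\log|x-\cdot|$ can be close to a given subspace of small dimension.

\begin{lemma} \label{lem:rank}
Let $\mu$ satisfy Assumption \ref{as:main}(i). Let $W\subset L^2(\mu)$ be spanned by the constants and $k\ge0$ further real functions, and let $\rho(x)$ be the distance in $L^2(\mu)$ from $\log|x-\cdot|$ to $W$. Then
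\[ \mu(\{x:\rho(x)\le\eps\})\le4(k+1)^2\eps^2\qquad\text{for all }\eps>0. \]
\end{lemma}

\begin{proof}
It is enough to bound $\mu(B)$ for a bounded Borel set $B\subset\{\rho\le\eps\}$ of positive measure. Let $\nu:=\mu|_B/\mu(B)$, and let $F$ be its distribution function. Since $\nu$ has no atoms, $F$ is uniform on $[0,1]$ under $\nu$, and $\sgn(s-t)=\sgn(F(s)-F(t))$ for $\nu\otimes\nu$-almost every $(s,t)$.

Choose
\[ g=\sum_{j=1}^{k+1}b_je^{2\pi\ii jF},\qquad\sum_j|b_j|^2=1, \]
orthogonal to $W$ in $L^2(\nu)$. This is possible because orthogonality to the constants is automatic, which leaves $k$ linear conditions. For a function $q$ on $\R$, write
\[ \mathcal E[q]:=\iint q(s-t)\,g(s)\overline{g(t)}\,d\nu(s)\,d\nu(t). \]
For $s\in B$, the distance in $L^2(\nu)$ from $\log|s-\cdot|$ to $W$ is at most $\eps/\sqrt{\mu(B)}$. Hence
\begin{equation} \label{eq:energy}
\big|\mathcal E[\log|\cdot|]\big|\le\eps/\sqrt{\mu(B)}.
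\end{equation}

For a bound in the other direction, recall that $\log w=\int_0^\infty(e^{-\xi}-e^{-w\xi})\,d\xi/\xi$ when $\Re w>0$. Let $q_y(u):=\log(y-\ii u)$ with $y>0$. Since $\int g\,d\nu=0$,
\[ \mathcal E[q_y]=-\int_0^\infty e^{-y\xi}\Big|\int e^{\ii\xi s}g(s)\,d\nu(s)\Big|^2\frac{d\xi}\xi\le0. \]
As $y\downarrow0$ we have $q_y(u)\to\log|u|-\frac{\pi\ii}2\sgn u$, and dominated convergence applies. For integers $j,l\ge1$, direct integration shows that
\[ \int_0^1\!\!\int_0^1\sgn(u-v)e^{2\pi\ii(ju-lv)}\,du\,dv=-\frac{\one\{j=l\}}{\pi\ii j}. \]
Therefore
\[ -\mathcal E[\log|\cdot|]\ge-\frac{\pi\ii}2\,\mathcal E[\sgn]=\sum_{j=1}^{k+1}\frac{|b_j|^2}{2j}\ge\frac1{2(k+1)}. \]
Comparison with \eqref{eq:energy} gives $\mu(B)\le4(k+1)^2\eps^2$.
\end{proof}

\end{document}
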